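\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tL}{\tilde{\Lambda}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Diagonalization of analytic Hermitian matrices\\ in the $\star$-product framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

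\begin{document}
\maketitle

\begin{abstract}
We determine when the coefficient matrix of a linear non-autonomous system of ODEs can be
diagonalized in the $\star$-product algebra of distributions with analytic coefficients. The
matrix is assumed to be Hermitian, analytic, and nonsingular at one time at least. Its
eigenvalues may cross and change sign. A diagonalization exists if and only if the system
extends to an integrable multi-time system of Darboux--Egorov type, analytic on the box spanned
by the primitives of the eigenvalues. In that case, the best uniform $\star$-polynomial
approximation error of the propagator equals, up to constants, that of the scalar exponential on
an explicit interval.
\end{abstract}

\noindent\textbf{Key words.} Non-autonomous linear ODEs, $\star$-eigenvalues, Volterra operators,
Darboux--Egorov system

\smallskip
\noindent\textbf{AMS subject classifications.} 46F10, 34A30, 47G10, 37K10

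\section{Introduction}
The $\star$-product turns a linear non-autonomous ordinary differential equation into a linear
system over an algebra of bivariate distributions \cite{GLTJ,RBG}. Tools of linear algebra can
then be carried over to such equations. This has been done for Lanczos tridiagonalization
\cite{GP} and for polynomial approximation \cite{Po,PZ}.

Let $\tA(t)\in\mathbb{C}^{N\times N}$ be Hermitian and analytic on $\I=[a,b]$, $a<b$, and
consider
\begin{equation}\label{eq:ode}
  \tilde u'(t)=\tA(t)\tilde u(t),\qquad \tilde u(a)=\tilde v,\qquad t\in\I .
\end{equation}
In the $\star$-algebra, the coefficient is represented by $A(t,s)=\tA(t)\Theta(t-s)$, where
$\Theta$ is the Heaviside function. Pozza's error analysis \cite{Po} rests on a factorization
$A=Q\star\Lambda\star Q^{-\star}$ with $\Lambda$ diagonal. He obtains it under a commutation
hypothesis, which turns out to force the matrices $\tA(t)$ to commute with each other
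(Remark~\ref{rem:main}). It is natural to ask for which $\tA$ a diagonalization exists at all.

We answer this question in the analytic algebra used in \cite{Po}, for every such $\tA$ with
$\det\tA\not\equiv0$. Each eigencurve has a primitive, and we regard these primitives as
independent times. Then $A$ is $\star$-diagonalizable exactly when the spectral projectors of
$\tA$ extend analytically to the projector-valued coefficients of a compatible system in all the
times. The criterion covers periodic matrices without eigenvalue crossings, as well as
noncommuting families with arbitrary crossings. It is not local. For instance, we give an entire
$2\times2$ matrix function with simple eigenvalues on $[1,2]$ whose real shift by $cI$ is
$\star$-diagonalizable there if and only if $|c|<5/2$.

Outside the $\star$-framework, the closest results concern the similarity of Volterra operators,
e.g., \cite{Kal}, and triangular transformation operators for first-order systems \cite{Mal,LM}.
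Lunyov and Malamud \cite{LM} construct such operators, with nonsmooth kernels, when the distinct
eigencurves stay away from each other and from zero. Under a gap condition, adiabatic theory
decouples the system at the level of formal series \cite{Nen}; for the Borel summation of such
series in the second-order case, see \cite{Nik}. These works give sufficient conditions. To our
knowledge, a necessary and sufficient condition for $\star$-diagonalizability has not been given
before, with or without crossings. The compatibility equations in our criterion are known. They
are a form of the Darboux--Egorov system \cite{Dub}, and a case of the integrability conditions
for time-dependent Hamiltonians in \cite{SYCPS}. Our proof that they are necessary adapts the
Gelfand--Levitan equation of the dressing method \cite{ZS,Zak} and the method of operator
identities \cite{Sak}.

Section~\ref{sec:basics} fixes the notation and states the main result.
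Section~\ref{sec:suff} constructs the $\star$-eigenvectors, and Section~\ref{sec:nec} completes
the proof. Section~\ref{sec:cons} contains examples and the application to polynomial
approximation, and Section~\ref{sec:conc} concludes the paper.

\begin{table}[ht]
\caption{Rules of computation. Here $f,g$ are analytic on $\I^2$, $h$ is analytic on $\I$, and
$\Theta,\delta,\delta'$ have argument $t-s$.}\label{tab:rules}
\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|}\hline
Description & Rule\\ \hline
Volterra composition & $f\Theta\star g\Theta=\big(\int_s^t f(t,\tau)g(\tau,s)\dd\tau\big)\Theta$\\
Multiplication & $h\delta\star f\Theta=h(t)f\Theta,\qquad f\Theta\star h\delta=f\,h(s)\Theta$\\
Derivative in $t$ & $\delta'\star f\Theta=f(t,t)\delta+(\partial_tf)\Theta$\\
Derivative in $s$ & $f\Theta\star\delta'=f(t,t)\delta-(\partial_sf)\Theta$\\
Inverse of $\Theta$ & $\delta'\star\Theta=\Theta\star\delta'=\delta$\\ \hline
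\end{tabular}
\end{center}
\end{table}

\section{Basics and main result}\label{sec:basics}
A function is \emph{analytic} on a compact subset of $\mathbb{R}^d$ if it extends holomorphically
to a complex neighborhood. As in \cite{Po}, $\A(\I)$ consists of the finite sums
\[
  f(t,s)=\tilde f_{-1}(t,s)\Theta(t-s)+\sum_{k\ge0}\tilde f_k(t)\delta^{(k)}(t-s),
\]
with $\tilde f_{-1}$ analytic on $\I^2$ and the other coefficients analytic on $\I$. With the
product
\[
  (f\star g)(t,s)=\int_\I f(t,\tau)g(\tau,s)\dd\tau ,
\]
it is an associative algebra with identity $\delta$; see \cite{RBG} and Table~\ref{tab:rules}.
We write $\A^{N\times N}(\I)$ for the matrices over this algebra and $X^{-\star}$ for the inverse
of $X$. The matrices $X_0(t)\delta+X_{-1}(t,s)\Theta$ form a subalgebra $\A_0^{N\times N}(\I)$,
and we call $X_0$ the \emph{$\delta$-coefficient}. We say that $A$ is
\emph{$\star$-diagonalizable on $\I$} if $Q^{-\star}\star A\star Q$ is diagonal for some
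invertible $Q\in\A^{N\times N}(\I)$. No special form is imposed on $Q$ or on the diagonal entries.

By Rellich's theorem \cite[Chapter~II, Section~6]{Kato}, we can write
\[
  \tA=\tQ\tL\tQ^H,\qquad \tL=\diag(\tl_1I_{N_1},\dots,\tl_mI_{N_m}),\qquad
  \tQ=[\tQ_1,\dots,\tQ_m],
\]
with $\tQ(t)$ unitary and all factors analytic on $\I$. The eigencurves $\tl_1,\dots,\tl_m$ are
distinct as functions, but they may meet at isolated times. Blocks always refer to the partition
$N=N_1+\dots+N_m$. Let $\tP_j=\tQ_j\tQ_j^H$, fix a real primitive $L_j$ of $\tl_j$, and set
\[
  L(t)=(L_1(t),\dots,L_m(t)),\qquad \B=L_1(\I)\times\dots\times L_m(\I).
\]
Thus $\B$ is the smallest box containing the curve $L$. We write $\one=(1,\dots,1)$, and
$\partial_j$ denotes the derivative in the $j$th variable.

\begin{theorem}[Main result]\label{thm:main}
Let $\tA$ be Hermitian and analytic on $\I$, with $\det\tA\not\equiv0$. Let $A=\tA(t)\Theta$ and
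$\Lambda=\tL(t)\Theta$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $A$ is $\star$-diagonalizable on $\I$.
\item[(ii)] $A=Q\star\Lambda\star Q^{-\star}$ for some $Q\in\A_0^{N\times N}(\I)$ with unitary
$\delta$-coefficient.
\item[(iii)] There are orthogonal projectors $P_1(x),\dots,P_m(x)$, analytic on $\B$, such that
for all $i,j$ and all $t\in\I$,
\begin{equation}\label{eq:flat}
  P_1+\dots+P_m=I,\qquad \partial_iP_j=\partial_jP_i,\qquad P_j(L(t))=\tP_j(t).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:main}
Orthogonal projectors with sum $I$ are mutually orthogonal. Hence \eqref{eq:flat} says that the
multi-time system
\begin{equation}\label{eq:multi}
  \partial_j\,\mathcal{U}(x)=P_j(x)\,\mathcal{U}(x),\qquad j=1,\dots,m,\quad x\in\B,
\end{equation}
is compatible and reduces to \eqref{eq:ode} on the curve $x=L(t)$.

In \cite{Po}, a column $\tilde q$ of $\tQ_j$ gives the vector $q=\tilde q\delta+\tilde q'(t)\Theta$,
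which is assumed to commute with $\tl_j(t)\Theta$. By Table~\ref{tab:rules},
\[
  q\star\tl_j(t)\Theta-\tl_j(t)\Theta\star q=\tilde q'(t)\big(L_j(t)-L_j(s)\big)\Theta .
\]
That assumption therefore makes $\tilde q$ constant whenever $\tl_j\not\equiv0$. It corresponds to
the constant solutions of \eqref{eq:flat}.
\end{remark}

The case $m=1$ is trivial, so we assume $m\ge2$ from now on. The proof occupies
Sections~\ref{sec:suff} and~\ref{sec:nec}. We prepare it with two lemmas.

\begin{lemma}\label{lem:alg}
The following properties hold.
\begin{enumerate}
\item Restriction to a subinterval of positive length is an injective homomorphism.
\item The maps $X\mapsto\Theta\star X\star\delta'$ and $X\mapsto\delta'\star X\star\Theta$
preserve $\A_0^{N\times N}(\I)$ and the $\delta$-coefficient.
\item An element of $\A_0^{N\times N}(\I)$ whose $\delta$-coefficient is invertible on $\I$ has an
inverse in $\A_0^{N\times N}(\I)$.
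\item $\A(\I)$ has no zero divisors.
\item Let $w_1,w_2$ be block diagonal and analytic on $\I^2$, with $w_1(t,t)=w_2(t,t)=\tL(t)$. If
$X\in\A^{N\times N}(\I)$ and $w_1\Theta\star X=X\star w_2\Theta$, then $X$ is block diagonal.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~1 follows from the identity theorem, and Item~2 from Table~\ref{tab:rules}. For Item~3, it
suffices to invert $I\delta-f\Theta$. If $\|f\|\le M$ on the square of a bounded convex complex
neighborhood of $\I$, the kernel of $(f\Theta)^{\star n}$ is bounded there by
$M^n|t-s|^{n-1}/(n-1)!$. So the Neumann series converges.

A nonzero analytic kernel vanishes to finite order on $t=s$. By Table~\ref{tab:rules}, every
nonzero matrix over $\A(\I)$ can therefore be written uniquely as
\[
  (X_0\delta+X_{-1}\Theta)\star(\delta')^{\star k},\qquad k\in\mathbb{Z},\quad X_0\not\equiv0 .
\]
By Item~2, applied entrywise, the exponents add and the coefficients $X_0$ multiply in a product.
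This gives Item~4. In Item~5, a nonzero $(i,j)$ block of $X$ gives $\tl_iX_0=X_0\tl_j$, which
forces $i=j$.
\end{proof}

\begin{lemma}\label{lem:eig}
Suppose that, for each $j$, there is an $N\times N_j$ matrix function $k_j(t,\zeta)$, analytic
near the set $\{(t,L_j(t)-L_j(s)):t,s\in\I\}$, that solves
\begin{equation}\label{eq:transport}
  \partial_tk_j=(\tA(t)-\tl_j(t)I)\,\partial_\zeta k_j,\qquad
  (\tA(t)-\tl_j(t)I)\,k_j(t,0)=\tQ_j'(t).
\end{equation}
Then statement (ii) of Theorem~\ref{thm:main} holds with $Q=[Q_1,\dots,Q_m]$, where
\[
  Q_j(t,s)=\tQ_j(t)\delta+\tA(t)\,k_j\big(t,L_j(t)-L_j(s)\big)\Theta .
\]
\end{lemma}
\begin{proof}
Let $\Psi(t,\zeta)=\tQ_j(t)+\int_0^\zeta k_j(t,\omega)\dd\omega$. By \eqref{eq:transport},
$\partial_t\Psi+\tl_j\partial_\zeta\Psi=\tA k_j$. Evaluating at $\zeta=L_j(t)-L_j(s)$, we get
$Q_j=\delta'\star\Psi\Theta$, and so $A\star Q_j=\tA(t)\Psi\Theta$. Since $\tQ_j\tl_j=\tA\tQ_j$,
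we also have
\[
  Q_j\star\tl_j(t)\Theta
  =\tA(t)\Big(\tQ_j(t)+\int_s^tk_j\big(t,L_j(t)-L_j(\tau)\big)\tl_j(\tau)\dd\tau\Big)\Theta
  =\tA(t)\Psi\Theta .
\]
Thus $A\star Q=Q\star\Lambda$, and $Q$ is invertible by Lemma~\ref{lem:alg}.
\end{proof}

The $\star$-eigenvalue multiplies the $\star$-eigenvector from the right here, whereas in
\cite{Po} it multiplies from the left. This is why no commutation hypothesis is needed.

\section{Construction of the $\star$-eigenvectors}\label{sec:suff}
We first solve \eqref{eq:transport} when the eigencurves are separated on an interval larger than
$\I$. The method is iteration along characteristics, as in proofs of Borel summability
\cite{Nik}. No assumption on $\det\tA$ is needed for this result.

\begin{theorem}\label{thm:gap}
Let $\tA$ be Hermitian and analytic on $[a',b']\supset\I$, and assume that
$g(t):=\min_{i\ne j}|\tl_i(t)-\tl_j(t)|>0$ on $[a',b']$. Let $\ell=\max_j\mathrm{length}(L_j(\I))$.
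If
\[
  r:=\min\Big\{\int_{a'}^ag\dd t,\ \int_b^{b'}g\dd t\Big\}>\ell ,
\]
then statement (ii) of Theorem~\ref{thm:main} holds on $\I$.
\end{theorem}
\begin{proof}
Put $c_{il}=\tQ_i^H\tQ_l'$. Multiplying $\tQ_i$ from the right by a unitary solution of
$X'=-c_{ii}X$, we may assume $c_{ii}=0$. Fix $j$, write $k_j=\sum_i\tQ_ih_i$, and let
$v_i=1/(\tl_i-\tl_j)$ for $i\ne j$. Then \eqref{eq:transport} becomes
\begin{gather*}
  (\partial_\zeta-v_i\partial_t)h_i=v_i\sum_lc_{il}h_l,\qquad h_i(t,0)=v_ic_{ij}\qquad(i\ne j),\\
  \partial_th_j=-\sum_{l\ne j}c_{jl}h_l .
\end{gather*}
Let $\tau_i(\theta)$ solve $\tau_i'=\zeta v_i(\tau_i)$, $\tau_i(0)=t$. It suffices to find a
holomorphic solution of
\begin{align}
  h_i(t,\zeta)&=(v_ic_{ij})(\tau_i(1))
   +\zeta\int_0^1\sum_l(v_ic_{il}h_l)\big(\tau_i(\theta),(1-\theta)\zeta\big)\dd\theta
   \quad(i\ne j),\label{eq:hi}\\
  h_j(t,\zeta)&=-\int_a^t\sum_{l\ne j}c_{jl}(\tau)h_l(\tau,\zeta)\dd\tau .\label{eq:hj}
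\end{align}

Choose $\varepsilon,M>0$ so that $c_{il},v_i,v_i'$ are holomorphic and bounded by $M$ within
distance $\varepsilon$ of $[a',b']$. For $0\le\rho\le r$, let $\I_\rho$ be obtained by adding to
each end of $\I$ an interval on which the integral of $g$ is $\rho$. Define
\[
  \D=\big\{(t,\zeta)\in\mathbb{C}^2:\ |\re\zeta|<r,\ \
  \mathrm{dist}(t,\I_{r-|\re\zeta|})+M|\im\zeta|<\varepsilon e^{-M|\re\zeta|}\big\}.
\]
This bounded open set contains $\I\times[-\ell,\ell]$. Its nonempty sections with $\zeta$ fixed
are convex and contain $a$, so \eqref{eq:hj} makes sense on $\D$.

The paths in \eqref{eq:hi} also stay in $\D$. Indeed, let $\hat\tau$ solve
$\hat\tau'=(\re\zeta)v_i(\hat\tau)$, starting at the point of $\I_{r-|\re\zeta|}$ nearest to $t$.
Since $g|v_i|\le1$, we have $\hat\tau(\theta)\in\I_{r-(1-\theta)|\re\zeta|}$. The function
\[
  d(\theta)=|\tau_i(\theta)-\hat\tau(\theta)|+M(1-\theta)|\im\zeta|
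\]
satisfies $d'\le M|\re\zeta|\,d$ almost everywhere, as long as $d<\varepsilon$. Gronwall's lemma
gives $d(\theta)<\varepsilon e^{-M(1-\theta)|\re\zeta|}$ on $[0,1]$, as required.

Now substitute \eqref{eq:hj} into \eqref{eq:hi}. There is a constant $M'$ such that the resulting
integral operator maps holomorphic functions bounded by $|\zeta|^n/n!$ to holomorphic functions
bounded by $M'|\zeta|^{n+1}/(n+1)!$. The Neumann series thus converges uniformly on $\D$, and
Lemma~\ref{lem:eig} concludes the proof.
\end{proof}

Theorem~\ref{thm:gap} applies to every sufficiently short interval around a time at which no
eigencurves meet. It applies to every compact interval if $\tA$ is analytic on $\mathbb{R}$ and
$\inf g>0$, for example if $\tA$ is periodic without crossings.

At a crossing, the speeds $v_i$ are infinite and this construction fails. The additional times
remove the singularity. We first derive the Darboux--Egorov equations, in block form, from
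\eqref{eq:flat}. In the rest of this section and in the next one, $\det\tA\not\equiv0$. Then no
$\tl_j$ vanishes identically, and $\B$ has nonempty interior.

\begin{lemma}\label{lem:frame}
Assume statement (iii). There are a unitary matrix $[\psi_1(x),\dots,\psi_m(x)]$ and matrices
$\gamma_{ij}(x)=\gamma_{ji}(x)^H$, $i\ne j$, all analytic on $\B$, such that $P_j=\psi_j\psi_j^H$ and
\begin{align}
  \partial_i\psi_j&=\psi_i\gamma_{ij}\quad(i\ne j),\qquad \sum_i\partial_i\psi_j=0,\label{eq:frame}\\
  \partial_l\gamma_{ij}&=\gamma_{il}\gamma_{lj}\quad(i,j,l\text{ distinct}).\label{eq:DE}
\end{align}
\end{lemma}
\begin{proof}
For $i\ne j$, let $X_{ij}=\partial_iP_j=\partial_jP_i$. Differentiating $P_j^2=P_j$ shows that
$P_kX_{ij}P_l=0$ unless exactly one of $k,l$ equals $j$. The same holds with $i$ in place of $j$.
Therefore
\[
  X_{ij}=P_iX_{ij}P_j+P_jX_{ij}P_i .
\]
Moreover, $\sum_i\partial_iP_j=\partial_j\sum_iP_i=0$, so that
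$\mathrm{d}P_j=\sum_{i\ne j}X_{ij}\,\mathrm{d}(x_i-x_j)$. Since $P_jX_{ij}X_{lj}P_j=0$ for
$i\ne l$, we obtain $P_j(\mathrm{d}P_j\wedge\mathrm{d}P_j)P_j=0$.

This is the curvature of the metric connection $P_j\mathrm{d}$ on the range of $P_j$. As $\B$ is
convex, the range has an analytic parallel orthonormal frame $\psi_j$, that is,
$\mathrm{d}\psi_j=(\mathrm{d}P_j)\psi_j$. This gives \eqref{eq:frame} with
$\gamma_{ij}=\psi_i^HX_{ij}\psi_j$. Multiplying
$\partial_l\partial_i\psi_j=\partial_i\partial_l\psi_j$ by $\psi_i^H$ gives \eqref{eq:DE}.
\end{proof}

\begin{theorem}\label{thm:suff}
In Theorem~\ref{thm:main}, statement (iii) implies statement (ii).
\end{theorem}
\begin{proof}
A subscript $\varepsilon$ will denote the complex $\varepsilon$-neighborhood in the maximum norm.
For small $\varepsilon$, the functions $\psi_i$ and $\gamma_{il}$ are holomorphic and bounded on
the convex set $\B_\varepsilon$. They are constant in the direction $\one$ by \eqref{eq:frame},
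so they extend to $\B_\varepsilon+\mathbb{C}\one$.

Fix $j$ and consider the convex set
\[
  \D=\{x-y\one:\ x\in\B,\ y\in L_j(\I)\}.
\]
Let $c$ be the center of $\B$ and $e_j$ the $j$th coordinate vector. The affine maps
\[
  \pi(\xi)=\xi-\xi_je_j,\qquad
  \sigma(\xi)=\big(c+\tfrac12\xi_je_j\big)-\big(c_j-\tfrac12\xi_j\big)\one
\]
send $\D$ into itself. For $\pi$, this amounts to replacing $x_j$ by $y$. For $\sigma$, it follows
from $|\xi_j|\le\mathrm{length}(L_j(\I))$. Both maps are nonexpansive, so they also preserve
$\D_\varepsilon$. Note that $\sigma(\xi)$ depends only on $\xi_j$ and has $j$th coordinate $\xi_j$.

On $\D_\varepsilon$, we solve the following equations, with integrals along segments:
\[
  \eta_l(\xi)=\gamma_{lj}(\pi(\xi))+\int_{\pi(\xi)}^{\xi}\gamma_{lj}\eta_j\dd\xi_j\quad(l\ne j),
  \qquad
  \eta_j(\xi)=\int_{\sigma(\xi)}^{\xi}\sum_{l\ne j}\gamma_{jl}\eta_l\dd\xi_l .
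\]
After eliminating $\eta_j$, the integral operator turns a bound $|\xi_j|^n/n!$ into a bound
$M|\xi_j|^{n+1}/(n+1)!$, with $M$ independent of $n$. Hence there is a holomorphic solution.

We claim that all the residuals $z_{li}=\partial_i\eta_l-\gamma_{li}\eta_i$, $i\ne l$, vanish. By
construction, $z_{lj}=0$. For $i,l,j$ distinct, \eqref{eq:DE} gives
\begin{gather}
  z_{li}\big|_{\xi_j=0}=0,\qquad \partial_jz_{li}=\gamma_{lj}z_{ji},\label{eq:z1}\\
  \partial_i(\gamma_{jl}\eta_l)-\partial_l(\gamma_{ji}\eta_i)=\gamma_{jl}z_{li}-\gamma_{ji}z_{il}.
  \notag
\end{gather}
Differentiating the integral that defines $\eta_j$, as in the Poincar\'e lemma, we get
\begin{equation}\label{eq:z2}
  z_{ji}(\xi)=\sum_{l\ne i,j}(\xi_l-\sigma_l)\int_0^1\theta\,
  (\gamma_{jl}z_{li}-\gamma_{ji}z_{il})\big(\sigma+\theta(\xi-\sigma)\big)\dd\theta ,
\end{equation}
where $\sigma=\sigma(\xi)$. Suppose that all $z_{li}$ with $l,i\ne j$ are divisible by $\xi_j^n$.
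Then so are the $z_{ji}$ by \eqref{eq:z2}, and \eqref{eq:z1} makes the $z_{li}$ divisible by
$\xi_j^{n+1}$. The claim follows by induction. For $m=2$, it follows from \eqref{eq:z2} alone.

Let $\eta=\sum_l\psi_l\eta_l$. At real points, $\psi_l^H\partial_i\eta=z_{li}=0$ for $l\ne i$.
Thus $\partial_i\eta$ takes values in the range of $P_i$. Choose $\tQ_i(t)=\psi_i(L(t))$ for all
$i$, and define
\[
  k_j(t,\zeta)=\eta(\xi),\qquad \xi=L(t)+(\zeta-L_j(t))\one .
\]
For $\zeta=L_j(t)-L_j(s)$, the point $\xi$ lies in $\D$. Since $P_i(\xi)=\tP_i(t)$,
\[
  \partial_tk_j=\sum_i(\tl_i-\tl_j)\partial_i\eta=(\tA-\tl_jI)\sum_i\partial_i\eta
  =(\tA-\tl_jI)\partial_\zeta k_j .
\]
For $\zeta=0$ we have $\xi_j=0$, and \eqref{eq:frame} yields
\[
  (\tA-\tl_jI)k_j(t,0)=\sum_{i\ne j}(\tl_i-\tl_j)\psi_i\gamma_{ij}=\tQ_j'(t).
\]
Lemma~\ref{lem:eig} concludes the proof.
\end{proof}

\section{Construction of the multi-time system}\label{sec:nec}
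In this section, we assume statement (i) of Theorem~\ref{thm:main}. It is convenient to work with
\[
  V:=\Theta\star A\star\delta'=\Theta\star\tA\delta=\tA(s)\Theta .
\]
The first step replaces the given diagonalizing matrix, which may contain derivatives of
$\delta$, by one of a special form.

\begin{lemma}\label{lem:T}
There are $K$ and $w$ analytic on $\I^2$, with $w$ block diagonal and $w(t,t)=I$, such that
\[
  T=\tQ\delta+K(t,s)\tL(s)\Theta,\qquad W=w(t,s)\tL(s)\Theta
\]
satisfy $V\star T=T\star W$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:gap} and Lemma~\ref{lem:alg}, on a short subinterval $\I_0$ we have
$V=T_0\star\tL(s)\Theta\star T_0^{-\star}$. Here $T_0\in\A_0^{N\times N}(\I_0)$, and its
$\delta$-coefficient is a unitary matrix of eigenvectors of $\tA$. Let $\Delta_j$ be the coordinate
projector onto the $j$th block, and let $\Pi_j=T_0\star\Delta_j\delta\star T_0^{-\star}$. By Item~5
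of Lemma~\ref{lem:alg}, $\Pi_j$ commutes with every matrix that commutes with $V$ on $\I_0$.

By (i), $S^{-\star}\star V\star S$ is diagonal for some $S$ invertible on $\I$. Hence, on $\I_0$,
the idempotent $S^{-\star}\star\Pi_j\star S$ commutes with $D\delta$ for every constant diagonal
$D$. It is therefore diagonal. Since there are no zero divisors, its entries are $0$ or $\delta$.
Conjugating back by $S$ extends $\Pi_j$ to $\I$. Restriction is injective, so on all of $\I$ we have
\[
  \Pi_j=\tP_j\delta+R_j\Theta,\qquad \Pi_i\star\Pi_j=\delta_{ij}\Pi_j,\qquad
  \Pi_j\star V=V\star\Pi_j ,
\]
with $R_j$ analytic on $\I^2$ and $\delta_{ij}$ the Kronecker symbol.

Write $\delta'\star\Pi_j\star\Theta=\tP_j\delta+\hat R_j\Theta$. Multiplying the last identity by
$\delta'$ from the left gives $\hat R_j(t,s)\tA(s)=\tA(t)R_j(t,s)$. Consequently,
\[
  \tA(t)R_j(t,s)\tQ_j(s)=\hat R_j(t,s)\tQ_j(s)\tl_j(s).
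\]
The matrix $\tA(t)$ is invertible for all but finitely many $t$. So, at every zero of $\tl_j(s)$,
the function $R_j(t,s)\tQ_j(s)$ vanishes in $s$ to at least the same order, identically in $t$.
Thus $R_j(t,s)\tQ_j(s)=K_j(t,s)\tl_j(s)$ with $K_j$ analytic on $\I^2$.

The matrix $T=[\Pi_1\star\tQ_1\delta,\dots,\Pi_m\star\tQ_m\delta]$ has the required form, with
$K=[K_1,\dots,K_m]$, and it is invertible. Since $\Pi_j\star T=T\star\Delta_j\delta$, the matrix
$W=T^{-\star}\star V\star T$ is block diagonal. Finally, $\tA\tQ=\tQ\tL$ gives
\[
  W=w\Theta\star\tL\delta,\qquad w\Theta:=T^{-\star}\star\Theta\star\big(\tQ\delta+\tA(t)K\Theta\big).
\]
Here $w(t,t)=I$, and $w$ is block diagonal because $\det\tL\not\equiv0$.
\end{proof}

Let $\A_0^{N\times N}(\I)$ act on $\mathcal{H}=L^2(\I;\mathbb{C}^N)$ by
\[
  (Xf)(t)=X_0(t)f(t)+\int_a^tX_{-1}(t,s)f(s)\dd s .
\]
An asterisk denotes the Hilbert space adjoint, and $\tL$ also denotes the corresponding
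multiplication operator. We use the Hermitian form, in general indefinite,
\[
  [f,g]:=\int_a^b(Tg)^H\tA\,(Tf)\dd t=\int_a^bg^H\tL\,(Gf)\dd t,\qquad G=1+F\tL .
\]
Expanding the first integral shows that $F$ is the self-adjoint integral operator whose kernel is
$F^+(t,s)$ for $t>s$ and $F^-(t,s)=F^+(s,t)^H$ for $t<s$, where
\[
  F^+(t,s)=\tQ(t)^HK(t,s)+\int_t^bK(\tau,t)^H\tA(\tau)K(\tau,s)\dd\tau .
\]
Both $F^+$ and $F^-$ are analytic on $\I^2$. Let $\Omega$ be the operator with kernel $w\Theta$,
so that $W=\Omega\tL$. Finally, define the analytic matrix function $\Phi$ by
\[
  \Phi(s)^H=\tQ(s)+\int_s^b\tA(\tau)K(\tau,s)\dd\tau ,
\]
and regard it as an operator from $\mathbb{C}^N$ to $\mathcal{H}$. By Fubini's theorem,
\begin{equation}\label{eq:Phi}
  (VTf)(b)=\int_a^b\tA\,(Tf)\dd t=\Phi^*\tL f .
\end{equation}

\begin{lemma}\label{lem:F}
The off-diagonal blocks of $F^+$ and $F^-$ coincide. Moreover,
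\begin{equation}\label{eq:ident}
  [Wf,g]+[f,Wg]=(\Phi^*\tL g)^H(\Phi^*\tL f),\qquad G\Omega+\Omega^*G^*=\Phi\Phi^* .
\end{equation}
\end{lemma}
\begin{proof}
Define $(X_0\delta+X_{-1}\Theta)^\dagger=X_0^H\delta-X_{-1}(s,t)^H\Theta$. By
Table~\ref{tab:rules}, this operation reverses $\star$-products, and
$\tA\delta\star V=-V^\dagger\star\tA\delta$. Hence $Z=T^\dagger\star\tA\delta\star T$ satisfies
$Z\star W=-W^\dagger\star Z$. Item~5 of Lemma~\ref{lem:alg} shows that $Z$ is block diagonal.
Multiplying out, we find
\[
  Z=\tL\delta+\tL(t)\big(F^+(t,s)-F^-(t,s)\big)\tL(s)\Theta ,
\]
which proves the first assertion.

Since $TW=VT$ and $(VTf)'=\tA\,Tf$, the sum $[Wf,g]+[f,Wg]$ is the integral of the derivative of
$(VTg)^H(VTf)$. With \eqref{eq:Phi}, this gives the first identity in \eqref{eq:ident}. In operator
form, it reads $\tL(G\Omega+\Omega^*G^*-\Phi\Phi^*)\tL=0$. The second identity follows, as $\tL$ is
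injective with dense range.
\end{proof}

We now truncate each block at its own time. For $\bt=(t_1,\dots,t_m)\in\I^m$, let $\chi_\bt$ be
the orthogonal projector onto
\[
  \mathcal{H}_\bt=\bigoplus_{j=1}^mL^2([t_j,b];\mathbb{C}^{N_j})\subset\mathcal{H}.
\]
This subspace is invariant under $\tL$, $\Omega$ and $W$, because they are block diagonal. Let
$G_\bt$ and $\Omega_\bt$ be the compressions of $G$ and $\Omega$ to $\mathcal{H}_\bt$. The next
lemma is the reason why the construction has no singularities on the cube $\I^m$.

\begin{lemma}\label{lem:inv}
The operator $G_\bt$ is invertible for every $\bt\in\I^m$.
\end{lemma}
\begin{proof}
Since $G_\bt$ is the identity plus a compact operator, its null space $\mathcal{N}$ has finite
dimension, and it suffices to prove $\mathcal{N}=\{0\}$. A function $f\in\mathcal{H}_\bt$ lies in
$\mathcal{N}$ exactly when $[f,g]=0$ for all $g\in\mathcal{H}_\bt$. For such an $f$, taking $g=f$ in
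\eqref{eq:ident} gives $\Phi^*\tL f=0$. It follows that $[Wf,g]=-[f,Wg]=0$ for all
$g\in\mathcal{H}_\bt$. So $W\mathcal{N}\subset\mathcal{N}$.

If $\mathcal{N}\ne\{0\}$, then $W$ has an eigenvalue, which must be zero because $W$ is a Volterra
operator. But $W$ is similar to $V$, and $V$ is injective since $\det\tA\not\equiv0$.
\end{proof}

By Lemma~\ref{lem:inv}, the Gelfand--Levitan type equation
\begin{equation}\label{eq:GL}
  Y_\bt+F\tL\chi_\bt Y_\bt=\Phi
\end{equation}
has a unique solution. It is a continuous $N\times N$ matrix function on $\I$, and
$\chi_\bt Y_\bt=G_\bt^{-1}\chi_\bt\Phi$. We denote its $j$th block row by $Y_{\bt,j}$ and set
\[
  \phi_j(\bt)=Y_{\bt,j}(t_j)^H,\qquad \hat P_j(\bt)=\phi_j(\bt)\phi_j(\bt)^H .
\]

\begin{theorem}\label{thm:cube}
The $\hat P_j$ are orthogonal projectors with sum $I$, and they are analytic on $\I^m$. For all
$i,j$,
\begin{equation}\label{eq:cube}
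  \hat P_j(t,\dots,t)=\tP_j(t),\qquad
  \tl_j(t_j)\,\partial_i\hat P_j=\tl_i(t_i)\,\partial_j\hat P_i .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Analyticity.} For $\theta\in[0,1]$, put $s_j(\theta)=t_j+\theta(b-t_j)$ and
$y_j(\theta)=Y_{\bt,j}(s_j(\theta))$. Equation \eqref{eq:GL} gives
\[
  y_i(\theta)+\sum_j(b-t_j)\int_0^1F_{ij}\big(s_i(\theta),s_j(\vartheta)\big)
  \tl_j(s_j(\vartheta))\,y_j(\vartheta)\dd\vartheta=\Phi_i(s_i(\theta)).
\]
For $i\ne j$, the kernel $F_{ij}$ is analytic on $\I^2$ by Lemma~\ref{lem:F}. For $i=j$, the choice
between $F^+$ and $F^-$ depends only on the sign of $\theta-\vartheta$. So the operator on the left,
acting on continuous functions on $[0,1]$, is holomorphic in $\bt$ near $\I^m$, and so is the
right-hand side.

This operator is the identity plus a compact one, and it is injective for $\bt\in\I^m$. Indeed,
the components of a null vector with $t_j<b$ vanish by Lemma~\ref{lem:inv}, and the equation then
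forces the others to vanish. Hence $y_j$ is analytic in $\bt$, and so is $\phi_j=y_j(0)^H$. By
\eqref{eq:GL}, $Y_\bt(t)$ is jointly continuous in $\bt$ and $t$. In the remaining steps we may
assume, by continuity, that all $t_j<b$.

\emph{Orthogonality.} Since $\mathcal{H}_\bt$ is invariant under $\Omega$, the second identity in
\eqref{eq:ident} compresses to $G_\bt\Omega_\bt+\Omega_\bt^*G_\bt^*=(\chi_\bt\Phi)(\chi_\bt\Phi)^*$.
Write $G_\bt^{-1}=1+\Gamma$, where the resolvent $\Gamma$ has a bounded kernel, as $F$ does.
Multiplying by $G_\bt^{-1}$ from the left and by its adjoint from the right, we get
\[
  \Omega_\bt+\Omega_\bt^*+\Omega_\bt\Gamma^*+\Gamma\Omega_\bt^*=(\chi_\bt Y_\bt)(\chi_\bt Y_\bt)^* .
\]
Consider the $(i,j)$ blocks of the kernels at $t>t_i$, $s>t_j$. The kernel of
$\Omega_\bt+\Omega_\bt^*$ is $\delta_{ij}(I+O(|t-s|))$. The other two kernels on the left are
integrals of bounded functions over $[t_i,t]$ and $[t_j,s]$. Therefore, almost everywhere,
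\[
  Y_{\bt,i}(t)Y_{\bt,j}(s)^H=\delta_{ij}I+O(t-t_i)+O(s-t_j).
\]
Letting $t\to t_i$ and $s\to t_j$ gives $\phi_i^H\phi_j=\delta_{ij}I$. Thus the square matrix
$[\phi_1,\dots,\phi_m]$ is unitary, and the $\hat P_j$ are orthogonal projectors with sum $I$.

\emph{Equal times.} For $\bt=(t,\dots,t)$, the space $\mathcal{H}_\bt$ is invariant under $T$ and
its inverse. Given $v\in\mathbb{C}^N$, let $f\in\mathcal{H}_\bt$ satisfy $Tf=v$ on $[t,b]$. By
\eqref{eq:Phi}, $[f,g]=\int_a^bg^H\tL\Phi v\dd\tau$ for all $g\in\mathcal{H}_\bt$. Hence
$G_\bt f=\chi_\bt\Phi v$, that is, $f=\chi_\bt Y_\bt v$. Evaluating $Tf=v$ at the left endpoint gives
$\tQ(t)Y_\bt(t)v=v$. So $\phi_j(\bt)=\tQ_j(t)$.

\emph{Compatibility.} Let $C(\bt)=-\Phi^*\tL\chi_\bt Y_\bt\in\mathbb{C}^{N\times N}$. Substituting
\eqref{eq:GL} for $\Phi$, once at $\bt$ and once at $\bt'$, we obtain
\begin{align*}
  -C(\bt')&=Y_\bt^*\tL\chi_{\bt'}Y_{\bt'}+Y_\bt^*\chi_\bt\tL F\tL\chi_{\bt'}Y_{\bt'},\\
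  -C(\bt)^H&=Y_\bt^*\tL\chi_{\bt}Y_{\bt'}+Y_\bt^*\chi_\bt\tL F\tL\chi_{\bt'}Y_{\bt'}.
\end{align*}
Taking $\bt'=\bt$ shows that $C$ is Hermitian. Subtracting then gives
\[
  C(\bt')-C(\bt)=\sum_j\int_{t_j}^{t_j'}\tl_j(\tau)\,Y_{\bt,j}(\tau)^HY_{\bt',j}(\tau)\dd\tau .
\]
Hence $\partial_jC=\tl_j(t_j)\hat P_j$. The second identity in \eqref{eq:cube} is the symmetry of
the second derivatives of $C$.
\end{proof}

It remains to pass from the cube $\I^m$ to the box $\B$. This needs an argument, because the
eigencurves may change sign.

\subsection{Proof of Theorem~\ref{thm:main}}
Statement (ii) trivially implies (i), and (iii) implies (ii) by Theorem~\ref{thm:suff}. Assume (i),
and let $\mathbf{L}(\bt)=(L_1(t_1),\dots,L_m(t_m))$. We show that $\hat P_j=P_j\circ\mathbf{L}$ with
$P_j$ analytic on $\B$.

The operators $\nabla_i=\tl_i(t_i)^{-1}\partial_i$ commute and act on meromorphic functions. By
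\eqref{eq:cube}, $\sum_i\nabla_i\hat P_j=\nabla_j\sum_i\hat P_i=0$. So every entry $f$ of $\hat P_j$
satisfies
\begin{equation}\label{eq:nabla}
  \nabla_i^{\,n}f=\Big(-\sum_{l\ne i}\nabla_l\Big)^nf,\qquad n=1,2,\dots .
\end{equation}
Fix $\bt^0\in\I^m$. Choose holomorphic local coordinates $u_l=u_l(t_l)$ such that
$L_l(t_l)-L_l(t_l^0)=u_l^{r_l}$, with integers $r_l\ge1$. Then
$\nabla_lu_l^\alpha=(\alpha/r_l)u_l^{\alpha-r_l}$. The right-hand side of \eqref{eq:nabla} contains
no negative power of $u_i$. If the Taylor series of $f$ had a monomial whose exponent in $u_i$ were
not a multiple of $r_i$, the left-hand side would contain such a power for large $n$. Thus $f$ is a
convergent series in $u_1^{r_1},\dots,u_m^{r_m}$. In other words,
$f=\varphi_{\bt^0}\circ\mathbf{L}$ near $\bt^0$, for a holomorphic germ $\varphi_{\bt^0}$ at
$\mathbf{L}(\bt^0)$. The germ is unique, since $\mathbf{L}$ is open as a holomorphic map. It follows
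that $\bt\mapsto\varphi_\bt$ is a continuous map into the space of holomorphic germs, which is a
Hausdorff space.

We claim that $\mathbf{L}(\bt)=\mathbf{L}(\bt')$ implies $\varphi_\bt=\varphi_{\bt'}$. Changing one
coordinate at a time, we may assume that $\bt$ and $\bt'$ differ in a single coordinate. The
segment between them gives a path of germs whose base points lie on a real straight line. If the
ends of this path were distinct, its image would contain a simple arc joining them. The map from a
germ to its base point is locally injective. The arc would therefore project to a continuous,
locally injective map from $[0,1]$ to a line. Such a map is strictly monotone, so its values at $0$
and $1$ differ. This contradiction proves the claim.

The map $\mathbf{L}:\I^m\to\B$ is a continuous surjection between compact sets, hence a quotient
map. The germs therefore depend continuously on $x\in\B$ and define a function analytic on $\B$.
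This constructs the $P_j$. The chain rule turns \eqref{eq:cube} into \eqref{eq:flat}, which proves
(iii). \qed

\section{Consequences and examples}\label{sec:cons}
Let $U(t,s)$ be the propagator of \eqref{eq:ode}, so that $\tilde u(t)=U(t,a)\tilde v$. We begin
with two necessary conditions that are easy to test.

\begin{corollary}\label{cor:cross}
Let $\det\tA\not\equiv0$, and let $A$ be $\star$-diagonalizable on $\I$.
\begin{enumerate}
\item For $i\ne j$, the function $\tP_i\tP_j'/(\tl_i-\tl_j)$ is analytic on $\I$. In particular,
$\tP_i\tP_j'$ vanishes wherever $\tl_i$ and $\tl_j$ meet.
\item If the integrals $\int_s^t\tl_j\dd\tau$, $j=1,\dots,m$, have a common value $c$, then
$U(t,s)=e^cI$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:frame}, the function in Item~1 equals $(\psi_i\gamma_{ij}\psi_j^H)(L(t))$. For Item~2,
let $\mathcal{U}$ be a fundamental solution of \eqref{eq:multi}. Then
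$U(t,s)=\mathcal{U}(L(t))\,\mathcal{U}(L(s))^{-1}$, while $L(t)=L(s)+c\one$ and
$\sum_j\partial_j\,\mathcal{U}=\mathcal{U}$.
\end{proof}

For two eigencurves, the criterion involves no differential equation.

\begin{corollary}\label{cor:two}
Let $m=2$ and $\det\tA\not\equiv0$. Then $A$ is $\star$-diagonalizable on $\I$ if and only if
\[
  \tP_1(t)=P\big(L_1(t)-L_2(t)\big),\qquad t\in\I,
\]
for a matrix function $P$ analytic on the interval $\{L_1(t)-L_2(s):t,s\in\I\}$. This always holds
if $\tl_1>0>\tl_2$ on $\I$.
\end{corollary}
\begin{proof}
As $P_2=I-P_1$, the equation $\partial_2P_1=\partial_1P_2$ means that $P_1$ is a function of
$x_1-x_2$. Any $P$ as in the statement takes orthogonal projectors as values, by the identity
theorem. If $\tl_1>0>\tl_2$, then $L_1-L_2$ is an analytic diffeomorphism of $\I$ onto the whole
interval in question.
\end{proof}

\begin{example}
For $c\in\mathbb{R}$, consider
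\[
  \tA(t)=cI+t\begin{bmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{bmatrix},\qquad
  \tl_{1,2}=c\pm t,\qquad L_{1,2}=ct\pm\tfrac12t^2 .
\]
Take $\I=[1,2]$, where the eigenvalues are simple. Since $L_1-L_2=t^2$, the off-diagonal entry of
$P(x)$ must be $\frac12\sin\sqrt x$. So $P$ is analytic on $(0,\infty)$ but not at $0$, and the
criterion reads $\min_\I L_1>\max_\I L_2$.

Let $c\ge0$, so that $\min_\I L_1=c+\frac12$. We have $\max_\I L_2\le c$ for $c\le2$, and
$\max_\I L_2=2c-2$ for $c\ge2$. Changing the sign of $c$ exchanges $L_1$ and $-L_2$. Hence $A$ is
$\star$-diagonalizable on $[1,2]$ if and only if $|c|<5/2$. The obstruction is the crossing at
$t=0$, which lies outside $\I$. On an interval containing $0$, Corollary~\ref{cor:cross} rules out
every $c$. If the angle $t$ is replaced by $t^2$, then $P$ is entire, and $A$ is
$\star$-diagonalizable on every interval for every $c$.
\end{example}

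\begin{example}
Every pattern of crossings can occur. We use the well-known one-soliton solution. Let
$u(x)=(e^{x_1},\dots,e^{x_N})^T$, $B=uu^T/(u^Tu)$, and $\Delta_j=e_je_j^T$. From
$\partial_jB=\Delta_jB+B\Delta_j-2B\Delta_jB$ we get
\[
  P_j:=(I-2B)\Delta_j(I-2B)=\partial_j\big(\diag(x)-2B\big),
\]
so $\partial_iP_j=\partial_jP_i$ on $\mathbb{R}^N$. Take any distinct real analytic functions
$\tl_1,\dots,\tl_N$, none identically zero, and let $\tQ(t)=I-2B(L(t))$. Then $\tA=\tQ\tL\tQ^H$
satisfies (iii).
\end{example}

\begin{example}
The assumption $\det\tA\not\equiv0$ cannot be dropped from Theorem~\ref{thm:main}. On $[-1,1]$, let
$\tilde q=(\cos t,\sin t)^T$ and $\tA=t\,\tilde q\tilde q^T$. The matrix
$Q=[\tilde q\delta,\ \delta'\star\tilde q'(t)\Theta]$ has a unitary $\delta$-coefficient, and
\[
  A\star Q=Q\star\diag\big(t\cos(t-s)\Theta,\,0\big).
\]
So (i) holds. However, (iii) fails, because $L(-1)=L(1)$ while the spectral projectors at $-1$ and
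$1$ differ.
\end{example}

Finally, we return to the approximation problem of \cite{Po}. For $t\ge s$, the propagator is
given by the uniformly convergent series $U=\sum_{k\ge0}\Theta\star A^{\star k}$ \cite{GLTJ}. Let
$\mathcal{P}_n^\star$ be the set of $\star$-polynomials $p^\star(x)=\sum_{k=0}^n\alpha_kx^{\star k}$,
$\alpha_k\in\mathbb{C}$. Let $E_n(\mathcal{J})$ be the error of the best uniform approximation of
the exponential, by polynomials of degree at most $n$, on the interval
\[
  \mathcal{J}=\{L_j(t)-L_j(s):\ a\le s\le t\le b,\ j=1,\dots,m\}.
\]

\begin{corollary}
If statement (ii) of Theorem~\ref{thm:main} holds, there is a constant $\kappa\ge1$, depending on
$\tA$ and $\I$ but not on $n$, such that
\[
  \kappa^{-1}E_n(\mathcal{J})\le\min_{p^\star\in\mathcal{P}_n^\star}\ \max_{a\le s\le t\le b}
  \big\|U(t,s)-(\Theta\star p^\star(A))(t,s)\big\|_2\le\kappa\,E_n(\mathcal{J}).
\]
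\end{corollary}
\begin{proof}
We use the identity $\Theta\star(\tl_j(t)\Theta)^{\star k}=(L_j(t)-L_j(s))^k\Theta/k!$ from
\cite[Section~2]{Po}. With $p(x)=\sum_k\alpha_kx^k/k!$ and $T=\Theta\star Q\star\delta'$, it gives
\[
  U-\Theta\star p^\star(A)
  =T\star\diag\Big((\exp-p)\big(L_j(t)-L_j(s)\big)I_{N_j}\Big)\Theta\star Q^{-\star}.
\]
The matrices $T$, $Q$ and their inverses lie in $\A_0^{N\times N}(\I)$. Multiplication by each of
them, from either side, is bounded in the uniform norm on $a\le s\le t\le b$. Both inequalities
follow.
\end{proof}

In particular, under (ii) the $L^2$ error studied in \cite{Po} is at most
$\kappa\sqrt{b-a}\,E_n(\mathcal{J})\|\tilde v\|_2$.

\section{Conclusion}\label{sec:conc}
For an analytic Hermitian matrix that is not singular at all times, $\star$-diagonalizability is
equivalent to the existence of an analytic multi-time extension on an explicit box. When it holds,
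the $\star$-eigenvalues can be taken to be those proposed in \cite{Po}, and the
$\star$-eigenvectors are given by convergent iterations. Separation of the eigenvalues on $\I$ is
neither necessary nor sufficient. We have not characterized the matrices with
$\det\tA\equiv0$, although Theorem~\ref{thm:gap} applies to them. The necessity proof uses both
the Hermitian symmetry and analyticity, so it leaves open the non-Hermitian case and the case of
the smooth algebra of \cite{RBG}.

\begin{thebibliography}{99}\small

\bibitem{Dub} B.~A. Dubrovin, \emph{Differential geometry of strongly integrable systems of
hydrodynamic type}, Funct. Anal. Appl., 24 (1990), pp.~280--285.

\bibitem{GLTJ} P.-L. Giscard, K.~Lui, S.~J. Thwaite, and D.~Jaksch, \emph{An exact formulation of
the time-ordered exponential using path-sums}, J. Math. Phys., 56 (2015), 053503.

\bibitem{GP} P.-L. Giscard and S.~Pozza, \emph{Tridiagonalization of systems of coupled linear
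differential equations with variable coefficients by a Lanczos-like method}, Linear Algebra Appl.,
624 (2021), pp.~153--173.

\bibitem{Kal} G.~K. Kalisch, \emph{On similarity, reducing manifolds, and unitary equivalence of
certain Volterra operators}, Ann. of Math. (2), 66 (1957), pp.~481--494.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer,
Berlin, 1976.

\bibitem{LM} A.~A. Lunyov and M.~M. Malamud, \emph{On transformation operators and Riesz basis
property of root vectors system for $n\times n$ Dirac type operators. Application to the Timoshenko
beam model}, arXiv:2112.07248, 2021.

\bibitem{Mal} M.~M. Malamud, \emph{Uniqueness questions in inverse problems for systems of
differential equations on a finite interval}, Trans. Moscow Math. Soc., 60 (1999).

\bibitem{Nen} G.~Nenciu, \emph{Linear adiabatic theory. Exponential estimates}, Comm. Math. Phys.,
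152 (1993), pp.~479--496.

\bibitem{Nik} N.~Nikolaev, \emph{Existence and uniqueness of exact WKB solutions for second-order
singularly perturbed linear ODEs}, Comm. Math. Phys., 400 (2023), pp.~463--517.

\bibitem{Po} S.~Pozza, \emph{Best polynomial approximation for non-autonomous linear ODEs in the
$\star$-product framework}, arXiv:2404.19645, 2024.

\bibitem{PZ} S.~Pozza and S.~Zahid, \emph{Computing the action of a matrix exponential on an
interval via the $\star$-product approach}, arXiv:2602.17516, 2026.

\bibitem{RBG} M.~Ryckebusch, A.~Bouhamidi, and P.-L. Giscard, \emph{A Fr\'echet Lie group on
distributions}, arXiv:2307.09037, 2023.

\bibitem{Sak} L.~A. Sakhnovich, \emph{Spectral Theory of Canonical Differential Systems. Method of
Operator Identities}, Birkh\"auser, Basel, 1999.

\bibitem{SYCPS} N.~A. Sinitsyn, E.~A. Yuzbashyan, V.~Y. Chernyak, A.~Patra, and C.~Sun,
\emph{Integrable time-dependent quantum Hamiltonians}, Phys. Rev. Lett., 120 (2018), 190402.

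\bibitem{Zak} V.~E. Zakharov, \emph{Description of the $n$-orthogonal curvilinear coordinate systems
and Hamiltonian integrable systems of hydrodynamic type, I}, Duke Math. J., 94 (1998),
pp.~103--139.

\bibitem{ZS} V.~E. Zakharov and A.~B. Shabat, \emph{A scheme for integrating the nonlinear equations
of mathematical physics by the method of the inverse scattering problem. I}, Funct. Anal. Appl.,
8 (1974), pp.~226--235.

\end{thebibliography}

\end{document}
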